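# Cross-Fitting Honest Causal Forests: A Sharp Three-Quarters Bound under Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified causal forest grows its trees on one half of the data and estimates effects on the other. Exchanging the halves and averaging may recover the lost precision, but for general learners the two estimates can be perfectly correlated. This paper determines the worst case for honest forests. The results concern the sampling error given covariates and treatments, and exclude smoothing error and estimated outcome centring. (i) With symmetric errors, cross-fitting multiplies the variance by at most 3/4, for every splitting rule, sample size and aggregation level. For other errors the factor is (1+κ)/2, with an explicit constant κ. (ii) This factor is asymptotically sharp for every error distribution, every fixed subsampling fraction and any number p ≥ 2 of covariates. (iii) If the errors are symmetric with bounded fourth moments and the weights are weakly stable, the 95% critical value applied to the averaged variance can be lowered from 1.96 to 1.70, but not to 1.69. Without stability, no fixed reduction is valid at all confidence levels.

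**Keywords:** causal forests, honesty, cross-fitting, weights-based inference, lower bounds

## 1 Introduction

Causal forests are widely used to estimate treatment effects for individuals, groups and populations. Their inference rests on honesty: the outcomes that determine the splits are not the outcomes that are averaged in the leaves.

In the modified causal forest (*mcf*) studied by Lechner and Mareckova (2024, abbreviated as LM), one fixed half of the sample grows all trees and the other half fills them. This simplifies inference but averages only half of the outcomes. LM therefore also consider a cross-fitted version, which exchanges the halves and averages the two estimates. It is often their most accurate estimator of individualized effects. Because the two estimates are correlated, they report no inference for it. A footnote suggests the average of the two variances as a conservative choice, which gives no credit to the second forest.

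How much credit can be guaranteed? Uncorrelated estimates would halve the variance, whereas the sharp bound for arbitrary learners promises no gain. This paper shows that the answer for forests with symmetric errors lies exactly midway.

The contribution has three parts. First, a forest weight has the same sign whatever the training outcomes are. With symmetric errors, this alone bounds the correlation of the two sampling errors by 1/2. Second, under a weak stability condition the same constant controls coverage, although the limit need not be normal. Third, the usual regularity conditions on trees give nothing beyond the sign restriction. With a fixed subsampling fraction and at least two covariates, regular forests can imitate every bounded nonnegative weighting rule, and this yields matching lower bounds.

Section 2 reviews earlier work. Section 3 sets out the framework, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

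## 2 Review of cross-fitted estimation

### 2.1 Variance

Blum, Kalai and Langford (1999) show that averaging over folds is no worse than using one fold. Nachum, Urbanke and Weinberger (2025) show that the two can be of the same order. Two recent papers find exact worst-case constants over learning algorithms (arXiv:2612.41595 and arXiv:2612.42377). With two folds the worst case is no gain at all, as in the cross U-statistic of Kim and Ramdas (2024).

Guarantees of a gain usually assume stability of the learner, which small subsamples provide (Chen, Syrgkanis and Austern, 2022; Soloff, Barber and Willett, 2024). Theorem 1 needs neither stability nor subsampling.

### 2.2 Inference

Standard limit theorems require the fitted model to converge or to be stable, so that the folds become uncorrelated (Chernozhukov et al., 2018; Bayle et al., 2020; Fava, 2025). Fava (2026) allows correlated folds under a mean-square stability condition. He and Yan (2026) find non-normal limits for cross-fitted heterogeneity tests, and Guo and Shah (2025) calibrate aggregated statistics by subsampling. These papers describe or estimate the dependence between folds. Theorem 2 bounds it in advance from the signs of the weights.

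Several tools come from elsewhere. Definition 2 resembles the conditions of Diaconis and Freedman (1984). Lemma 1 combines the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993) with the greedy decomposition of Frieze and Kannan (1999). The step from Hermite moments to normal mixtures is due to Sarmanov and Bratoeva (1967). The abundance of leaf shapes around a point goes back to Lin and Jeon (2006). The example in Theorem 4(b) is modelled on strategies for Levine's hat puzzle (Buhler et al., 2014).

## 3 Causal framework

### 3.1 The potential outcome model

The observations $(X_i,D_i,Y_i)$ are i.i.d. and form two halves $I_1,I_2$ of size $n$. We compare treatments 1 and 0. Under unconfoundedness and common support, the individualized effect (IATE) at $x$ is $E(Y\mid X=x,D=1)-E(Y\mid X=x,D=0)$. Group effects (GATEs) and the average effect (ATE) are averages of IATEs.

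Call the collection of all $(X_i,D_i)$ the *design*. Given the design, write $Y_i=\mu_i+\sigma_i\varepsilon_i$, where the $\varepsilon_i$ are independent with mean zero and variance one. Let $\kappa\le1$ satisfy

$$E\langle m,\varepsilon\rangle_+^2\le\kappa\|m\|^2\quad\text{for all deterministic vectors }m,\tag{1}$$

where $z_+=\max(z,0)$. Considering $m$ and $-m$ shows that $\kappa\ge1/2$. Symmetric errors allow $\kappa=1/2$, and all errors allow $\kappa=1$.

For i.i.d. errors with law $F$, let $\kappa(F)$ be the smallest constant that works for vectors of every length. A standardized binary outcome with success probability $q$ has $\kappa(F)\ge\max(q,1-q)$.

### 3.2 Forests and cross-fitting

**DEFINITION 1.** Fix $\alpha\in(0,1/2)$, $\pi\in(0,1)$ and an integer $\nu\ge1$. A tree rule on $[0,1]^p$ is *regular* if the following hold.

1. It uses only a random subsample of size $s$ from the training half, the covariates and treatments of the estimation half, and a random seed. It ignores the order of the observations.
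2. It makes only *admissible* cuts. These are axis-parallel and leave on each side, for each treatment, at least $\nu$ and at least a share $\alpha$ of the node's subsample observations.
3. At every node it draws a coordinate, each with conditional probability at least $\pi/p$, and cuts along it if possible.
4. It stops only when no admissible cut remains.

This is the class of LM's Definitions 1–4, with item 4 replacing their cap on leaf size, which cannot be met on every sample.

The *final node* at $x$ is the leaf containing $x$. If that leaf lacks estimation observations of some treatment, its nearest ancestor with both treatments is used. The tree reports the difference between the treated and control means of the estimation half in the final node. An *infinite forest* averages over all subsamples, drawn without replacement, and all seeds.

Let $\hat\theta_k=\sum_{i\in I_k}W_iY_i$ be the estimate with $I_k$ as estimation half. Forest estimates of IATEs, GATEs and the ATE have two properties.

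- **(H)** Given the design and the seeds, the weights in one half are functions of the outcomes in the other half.
- **(S)** Given the design, each $W_i$ is either always nonnegative or always nonpositive.

Both also hold for pairwise comparisons among several treatments.

Let $A$ and $B$ be the vectors of the $\varepsilon_i$ on $I_1$ and $I_2$. Let $w=w(B)$ and $v=v(A)$ be the corresponding vectors of the $\sigma_iW_i$. The sampling error of the cross-fitted estimator and the averaged variance are

$$T=\frac{\hat\theta_1+\hat\theta_2}{2}-\frac12\sum_iW_i\mu_i=\frac{\langle w,A\rangle+\langle v,B\rangle}{2},\qquad V=\frac{\|w\|^2+\|v\|^2}{2}.$$

The difference between $\frac12\sum_iW_i\mu_i$ and the true effect is the smoothing error. It is not studied here, and it is zero in the examples of Theorem 4. As in LM's theory, outcomes are not centred by an estimated regression.

Unless stated otherwise, expectations are conditional on the design and, for finite forests, on the seeds and subsample indices. The ratio

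$$\mathcal R=ET^2/EV$$

compares the variance of the cross-fitted sampling error with the average single-split variance.

## 4 Guarantees for estimation and inference

### 4.1 Variance

**THEOREM 1.** *Assume (H), (S), (1) and $0<EV<\infty$. Then*

$$\frac{1-\kappa}{2}\le\mathcal R\le\frac{1+\kappa}{2}.$$

*In particular, $\mathcal R\le3/4$ for symmetric errors.*

The sign restriction is essential: $w=B$ and $v=A$ satisfy (H) and give $\mathcal R=1$.

### 4.2 Inference

**DEFINITION 2.** Along a sequence of designs, the weights are *weakly stable* if, after division by a common deterministic factor, there are deterministic sequences $\bar w,\bar v,a_1,a_2$ with $a_1^2+a_2^2=1$ such that, in probability,

$$\|w\|-a_1\to0,\qquad\max_i|w_i|\to0,\qquad\langle u,w-\bar w\rangle\to0$$

for every deterministic sequence of unit vectors $u$, and likewise for $(v,\bar v,a_2)$.

Ordinary stability would require $\|w-\bar w\|\to0$. Definition 2 lets the weights fluctuate by as much as their own size, provided that the fluctuation is spread over many directions. Write $\bar\Phi$ for the standard normal upper tail.

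**THEOREM 2.** *Assume (H), (S), (1), weak stability and $E\varepsilon_i^4\le K_4$, with $\kappa$ and $K_4$ fixed. For every $c\ge1$,*

$$\limsup_{n\to\infty}P\big(|T|>c\sqrt V\big)\le2\bar\Phi\Big(c\sqrt{\tfrac{2}{1+\kappa}}\Big)+\bar\Phi\Big(c\sqrt{\tfrac{2}{1-\kappa}}\Big),\tag{2}$$

*where the last term is zero if $\kappa=1$. The same bound holds with $V$ replaced by $\hat V=\frac12\sum_iW_i^2(Y_i-\hat\mu_i)^2$, for any predictions $\hat\mu_i$ computed from the design and the outcomes of the other half.*

Taking $\kappa=1$ justifies averaging the variances under these assumptions. For symmetric errors and $c=1.70$, the right side of (2) is $0.04998$ to five decimals.

Theorem 1 does not imply this result. In the limit, the covariance between the halves can be random, and Theorem 1 controls only its mean. The main step of the proof shows that (S) bounds it almost surely.

### 4.3 Lower bounds

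In this subsection $p\ge2$, $X$ is uniform on $[0,1]^p$, and $D$ is an independent fair coin. We consider infinite forests at $x=(1/3,\dots,1/3)$ with $s=\lfloor\rho n\rfloor$. The constants $\rho\in(0,1]$, $\alpha$, $\pi$ and $\nu$ are arbitrary but fixed. LM's simulations use $\rho=1/2$. Both forests use the same rule, which may depend on $n$.

**THEOREM 3.** *Let $\omega:\mathbb R^d\to[0,\infty)^d$ be bounded and measurable, and let $\eta>0$. For all large $n$ there is a regular rule with the following property. On a set of designs of probability at least $1-\eta$, there are treated observations $i_1,\dots,i_d\in I_1$ and $j_1,\dots,j_d\in I_2$ and a number $c_0>0$ such that, for all values of the outcomes,*

$$\Big\|c_0^{-1}(W_i)_{i\in I_1}-\sum_{\ell=1}^d\omega_\ell(Y_{j_1},\dots,Y_{j_d})\,e_{i_\ell}\Big\|\le\eta.$$

*The same inequality holds with the halves exchanged.*

Here $e_i$ is a coordinate vector. Theorem 3 turns finite-dimensional examples with nonnegative weights into examples of regular forests.

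**THEOREM 4.** *Let the $Y_i$ be i.i.d. with a standardized law $F$, independently of the design. In each of the following cases there are regular rules and sets of designs $\Omega_n$, with probability tending to one, such that the statement holds along every sequence of designs in $\Omega_n$.*

*(a) For any $F$: the weights are weakly stable,*

$$\mathcal R\to\frac{1+\kappa(F)}2\qquad\text{and}\qquad\frac{T}{\sqrt V}\xrightarrow{d}N\Big(0,\frac{1+\kappa(F)}2\Big).$$

*(b) For normal $F$ and any given $c\ge1$: $\ \liminf P(|T|>c\sqrt V)\ge\bar\Phi(c)/3$.*

By (a), the upper bound in Theorem 1 and the first term of (2) are sharp. For symmetric errors, $c=1.69$ gives limiting non-coverage of $0.051$.

By (b), weak stability cannot be dropped from Theorem 2. For every $r<1$ we have $\bar\Phi(z\sqrt r)/3>2\bar\Phi(z)$ when $z$ is large. Hence no normal interval based on $rV$ is valid for all regular forests at all levels.

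### 4.4 Small subsamples

LM's asymptotic theory takes $s$ proportional to $n^\beta$ with $1/2<\beta<1$. In that regime the worst case disappears.

**PROPOSITION 1.** *Let $X$ be uniform on $[0,1]^p$ and $D$ binary, with $P(D=1\mid X)\in[\alpha',1-\alpha']$ for some $\alpha'>\alpha$. Let the $\sigma_i$ be bounded away from zero and infinity. If $s\ge\sqrt n$ and $s/n=o((\log n)^{-3p})$, then $\mathcal R\to1/2$ in probability for every sequence of regular infinite forests at a fixed point $x$.*

### 4.5 Overview

**Table 1: Worst-case limiting variance ratio**

| Weights | Ratio | Source |
|---|---|---|
| Honest, any signs | $1$ | Known, see Section 2.1 |
| Regular forests, fixed $s/n$, $p\ge2$, error law $F$ | $(1+\kappa(F))/2$ | Theorems 1 and 4 |
| The same, symmetric errors | $3/4$ | Theorems 1 and 4 |
| Regular forests, small subsamples | $1/2$ | Proposition 1 |

## 5 Conclusion

With symmetric errors, exchanging the halves of an honest forest always removes at least a quarter of the sampling variance. With a fixed subsampling fraction, the usual regularity conditions cannot guarantee more. For rare binary outcomes the guaranteed gain is close to zero.

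The extremal rules are constructed for the purpose. They use the covariates and treatments of the estimation half, as the definitions of LM and of Wager and Athey (2018) permit. The splitting criterion of the *mcf* itself may do better, and its weak stability is not verified here. Estimated centring, and the subsampling fractions between Theorem 4 and Proposition 1, also remain open.

## Appendix A: Proofs

Unmarked norms of vectors, matrices and tensors are Euclidean. In A.1 and A.2 we flip the signs of some $\varepsilon_i$ so that $w,v\ge0$. This preserves (1).

### A.1 Proof for Theorem 1

Put $G_{ij}=E[w_iB_j]$ and $G'_{ij}=E[v_jA_i]$. By (H) and independence,

$$E\big[\langle w,A\rangle\langle v,B\rangle\big]=\sum_{i,j}G_{ij}G'_{ij}.\tag{3}$$

For a unit vector $m$, nonnegativity and (1) give

$$\sum_jG_{ij}m_j\le E\big[w_i\langle m,B\rangle_+\big]\le(\kappa\,Ew_i^2)^{1/2}.$$

Hence $\|G\|^2\le\kappa E\|w\|^2$, and likewise $\|G'\|^2\le\kappa E\|v\|^2$. So (3) is at most $\kappa EV$ in absolute value. The claim follows because $4ET^2$ equals $2EV$ plus twice (3). ∎

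### A.2 Proofs for Theorem 2

A *chaos of degree $l$* is a sum $L=\sum_{|J|=l}M_J\prod_{j\in J}B_j$ over sets $J$, with deterministic coefficients in a Euclidean space. It satisfies $E\|L\|^2=\sum_J\|M_J\|^2$.

**LEMMA 1.** *Let $L$ be a matrix-valued chaos of degree $l$ with $E\|L\|^2\le1$.*

*(a) $E\|L\|_{op}^4$ is bounded by a constant depending only on $l$ and $K_4$.*

*(b) For $\delta>0$ there is $r_0=r_0(l,K_4,\delta)$ such that $L=\sum_{r\le r_0}P_rQ_r^\top+L'$ with $E\|L'\|_{op}\le\delta$. Here $P_r,Q_r$ are vector-valued chaoses whose degrees add up to $l$ and whose second moments are at most $r_0$.*

**Proof.** For $l=0$, use the singular value decomposition. For $l\ge1$, colour the indices independently and uniformly with $l$ colours. Let $L_\chi$ retain the sets $J$ that receive all colours. Its average over colourings is $\vartheta L$, where $\vartheta=l!/l^l$. Averaging $L_\chi/\vartheta$ over $N$ independent colourings approximates $L$ with mean squared error at most $1/(\vartheta N)$, so some fixed choice of $N$ colourings does too.

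It therefore suffices to prove both parts for

$$L=\sum M_{j_1\dots j_l}B^1_{j_1}\cdots B^l_{j_l},\qquad\|M\|\le1,$$

where $B^1,\dots,B^l$ are disjoint blocks of $B$.

Write $\|Z\|_4^4=\operatorname{tr}(ZZ^\top)^2$. Expanding the trace and using $\operatorname{tr}(M_iM_j^\top)^2\le\|M_iM_j^\top\|^2$ gives, for any matrices $M_j$,

$$E\Big\|\sum_jB_jM_j\Big\|_4^4\le K_4\operatorname{tr}\Big(\sum_jM_jM_j^\top\Big)^2+2\operatorname{tr}\Big(\sum_jM_j^\top M_j\Big)^2.$$

The two traces equal $\|\cdot\|_4^4$ of the $M_j$ placed side by side and on top of each other, respectively.

For $I\subset\{1,\dots,l\}$, let $M^{(I)}$ be the matrix obtained by joining the indices $j_t$, $t\in I$, to the row index and the others to the column index. Applying the last inequality block by block yields

$$E\|L\|_{op}^4\le(K_4+2)^l\sum_I\|M^{(I)}\|_{op}^2\,\|M\|^2.\tag{4}$$

This proves (a).

For (b), whenever some $M^{(I)}$ has a singular value above $\delta'$, subtract the corresponding rank-one term. Each step lowers $\|M\|^2$ by at least $\delta'^2$, so there are at most $\delta'^{-2}$ steps. Each subtracted term contributes a product $PQ^\top$ with degrees $|I|$ and $l-|I|$. By (4), the remainder satisfies $E\|L'\|_{op}^4\le(2K_4+4)^l\delta'^2$. ∎

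Call a sequence $f=f(B)$ *null* if $\|f\|\le2$ and $\langle f,u\rangle\to0$ in probability for every bounded deterministic sequence $u$.

**LEMMA 2.** *Let $L$ be a sequence of chaoses of degree $l$, with values in tensors of order $k\ge1$ and bounded second moments.*

*(a) If $l<k$ and $f$ is null, then $\langle f^{\otimes k},L\rangle\to0$ in probability.*

*(b) If $l=k$ and $\delta>0$, there are finitely many bounded sequences of matrices $M_j$ such that*

$$\limsup P\big(|\langle f^{\otimes k}-f'^{\otimes k},L\rangle|>\delta\big)\le\delta$$

*whenever $f,f'$ are null and $\langle f-f',M_jB\rangle\to0$ in probability for all $j$.*

**Proof.** We use induction on $k$. The case $k=1$ is immediate. For $k>1$, regard the first index of $L$ as a row index and apply Lemma 1(b). Up to an error of at most $2^k\|L'\|_{op}$, whose mean is as small as we wish,

$$\langle f^{\otimes k},L\rangle=\sum_r\langle f,P_r\rangle\,\langle f^{\otimes(k-1)},Q_r\rangle.$$

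By adding zero terms we may assume that the degrees do not depend on $n$. All factors are bounded in probability. Terms with $\deg P_r=0$ vanish because $f$ is null. Terms with $\deg Q_r<k-1$ vanish by induction. If $l<k$, no other terms exist.

If $l=k$, the remaining terms have $P_r=M_rB$ and $\deg Q_r=k-1$. Take these $M_r$, together with the matrices that the induction hypothesis supplies for each $Q_r$ at a sufficiently small tolerance. ∎

Let $\gamma_{k,l}(f)$ be the supremum of $E|\langle f^{\otimes k},L\rangle|$ over chaoses of degree $l$ with $E\|L\|^2\le1$. For null $f$ it is at most $2^k$. By Lemma 2(a) and uniform integrability,

$$\gamma_{k,l}(f)\to0\qquad\text{for }l<k.\tag{5}$$

The next lemma uses the signs of the weights.

**LEMMA 3.** *Let $f$ be null and $\bar w$ bounded and deterministic. Suppose that $w=\bar w+f$ is nonnegative with probability tending to one, and that $\|w\|\to a\le1$ in probability. Then $\limsup\gamma_{k,k}(f)\le(a\sqrt\kappa)^k$.*

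**Proof.** Take a subsequence and chaoses $L$ that attain the limit superior. Fix $\delta$ and take $M_j$ from Lemma 2(b). We construct, along a further subsequence, a null $f'$ with

$$\langle f-f',M_jB\rangle=o_P(1),\qquad\|f'\|\le a\sqrt\kappa+o_P(1).\tag{6}$$

Lemma 2(b) and Cauchy–Schwarz then give $\limsup E|\langle f^{\otimes k},L\rangle|\le(a\sqrt\kappa)^k+\delta+2^k\sqrt\delta$, which suffices.

*Removing large singular values.* Let $\Pi$ project onto the span of the left singular vectors of all $M_j$ with singular value above $\zeta_n$. Its rank is $O(\zeta_n^{-2})$. Since $f$ is null, $\|Eff^\top\|_{op}\to0$. Hence $E\|\Pi f\|^2\to0$ if $\zeta_n\to0$ slowly enough. The matrices $N_j=(I-\Pi)M_j$ have operator norm at most $\zeta_n$.

Pass to a subsequence on which their Gram matrix converges. After a fixed change of basis, and after discarding matrices whose norm tends to zero, we may assume $\langle N_i,N_j\rangle\to1\{i=j\}$. Write $N_\lambda=\sum_j\lambda_jN_j$.

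*Concentration.* For a matrix $N$, let $\Psi(b)=\|(Nb)_+\|^2$. By (1), $E\Psi(B)\le\kappa\|N\|^2$. We have $\|\nabla\Psi(b)\|\le2\|N\|_{op}\|Nb\|$, and $\partial_j\Psi$ is Lipschitz in $b_j$ with constant $2\|Ne_j\|^2$. If $B^{(j)}$ is $B$ with its $j$-th entry set to zero, then

$$|\Psi(B)-\Psi(B^{(j)})|\le|\partial_j\Psi(B^{(j)})|\,|B_j|+\|Ne_j\|^2B_j^2.$$

The Efron–Stein inequality gives, with constants depending only on $K_4$,

$$\operatorname{Var}\Psi(B)\le C\Big(E\|\nabla\Psi(B)\|^2+\sum_j\|Ne_j\|^4\Big)\le C'\|N\|_{op}^2\|N\|^2.$$

Applying this to $\pm N_\lambda$ and polarizing shows that $\langle N_iB,N_jB\rangle\to1\{i=j\}$ in probability. It also shows that

$$\|(N_\lambda B)_+\|\le\sqrt\kappa\,\|\lambda\|+o_P(1).\tag{7}$$

This is uniform over bounded $\lambda$, because the left side is Lipschitz in $\lambda$ with a constant bounded in probability.

*Projection.* Set $\lambda_j=\langle f,N_jB\rangle$ and $f'=N_\lambda B$. Since $\Pi f'=0$ and $\|\Pi f\|=o_P(1)$, the first part of (6) holds. For bounded deterministic $u$ we have $E\langle u,N_jB\rangle^2\to0$, and so $\langle u,f'\rangle=o_P(1)$. Using $u=\bar w$, then $w\ge0$, and then (7),

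$$\|\lambda\|^2=\langle f,f'\rangle=\langle w,f'\rangle+o_P(1)\le\|w\|\,\|f'_+\|+o_P(1)\le a\sqrt\kappa\,\|\lambda\|+o_P(1).$$

As $\|f'\|=\|\lambda\|+o_P(1)$, the second part of (6) follows. Setting $f'=0$ when its norm exceeds 2 makes it null. ∎

**Proof of Theorem 2.** Normalize as in Definition 2, so that $V\to1/2$ in probability. Put $f=w-\bar w$ and $g=v-\bar v$. Testing against $\bar w/\|\bar w\|$ and against coordinate vectors shows that $\bar w$ is bounded and $\max_i|\bar w_i|\to0$. Also, $\|f\|^2=a_1^2-\|\bar w\|^2+o_P(1)$. The same holds for $\bar v$ and $g$.

Take a subsequence attaining the limit superior in (2). Refine it so that $a_1$ and $a_2$ converge, with limits denoted by the same letters, and so that

$$\|\bar w\|^2+\|\bar v\|^2\to\tau_0^2,\qquad\|f\|\to\tau_1,\qquad\|g\|\to\tau_2.$$

Then $\tau_0^2+\tau_1^2+\tau_2^2=1$. After setting $f$ and $g$ to zero on events of vanishing probability, both are null and their entries tend to zero uniformly.

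By Lyapunov's theorem, the three variables

$$\langle\bar w,A\rangle+\langle\bar v,B\rangle,\qquad\langle f,A\rangle,\qquad\langle g,B\rangle$$

each have a normal limit. Along a further subsequence they converge jointly to $(Z_0,Z_1,Z_2)$, with $Z_r\sim N(0,\tau_r^2)$.

*Hermite moments.* Let $A^{[k]}$ be $A^{\otimes k}$ with all entries having a repeated index set to zero. Define $U_k=\langle f^{\otimes k},A^{[k]}\rangle$ and $U'_l=\langle g^{\otimes l},B^{[l]}\rangle$.

In probability, $\sum_i(f_iA_i)^2\to\tau_1^2$ and all higher power sums vanish. Newton's identities then show that $(U_k,U'_l)$ converges, jointly with the variables above, to $(H_k(Z_1),H_l(Z_2))$. Here $H_k$ is the monic Hermite polynomial for the variance of its argument. Lemma 1(a), applied conditionally on the other half, bounds the fourth moments of $U_k$ and $U'_l$. Their product is therefore uniformly integrable.

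For real functions $\phi,\psi$ bounded by one, independence gives

$$E[\phi(A)\psi(B)U_kU'_l]=\big\langle E[\psi\,f^{\otimes k}\otimes B^{[l]}],\ E[\phi\,A^{[k]}\otimes g^{\otimes l}]\big\rangle.$$

Contracting a unit tensor with $B^{[l]}$ produces a chaos with second moment at most $l!$. By duality,

$$|E[\phi(A)\psi(B)U_kU'_l]|\le\sqrt{k!\,l!}\;\gamma_{k,l}(f)\,\gamma_{l,k}(g).$$

The function $\exp\{iu(\langle\bar w,A\rangle+\langle\bar v,B\rangle)\}$ is a combination of four such products $\phi\psi$. Hence (5) and Lemma 3 yield

$$E[H_k(Z_1)H_l(Z_2)\mid Z_0]=0\ \ (k\ne l),\qquad|E[H_k(Z_1)H_k(Z_2)]|\le k!\,(\kappa a_1a_2)^k.\tag{8}$$

*The random covariance.* Condition on $Z_0$. By (8) with $k=0$ or $l=0$, the marginal laws of $Z_1$ and $Z_2$ are unchanged. We claim that their joint law is a mixture of centred normal laws with variances $\tau_1^2,\tau_2^2$ and a random covariance $C$. This is trivial if $\tau_1\tau_2=0$.

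Otherwise standardize both variables. By (8), $E[H_k(Z_2)\mid Z_1]=c_kH_k(Z_1)$ with $|c_k|\le1$. Thus $c_k=\lim_{z\to\infty}E[(Z_2/z)^k\mid Z_1=z]$, the limit being taken outside a null set. So the $c_k$ are the moments of a law on $[-1,1]$. Mixing the correlation over this law reproduces all joint moments. These determine the joint law because the marginals are normal, which proves the claim.

Unconditionally, $E[H_k(Z_1)H_k(Z_2)]=k!\,EC^k$. Letting even $k\to\infty$ in (8) gives $|C|\le\kappa a_1a_2$ almost surely. Since also $|C|\le\tau_1\tau_2$,

$$2|C|\le\min(\kappa,1-\tau_0^2).$$

*Coverage.* The limit of $2T$ is $Z_0+\varsigma\xi$, where $\varsigma^2=1-\tau_0^2+2C$ and $\xi$ is standard normal and independent of $(Z_0,C)$. Put $t=c\sqrt2$ and $\Lambda(u)=2\bar\Phi(t/\sqrt u)$.

If $|Z_0|<t$, the conditional probability that $|Z_0+\varsigma\xi|\ge t$ increases with $\varsigma$. If $|Z_0|\ge t$, it lies in $[1/2,1]$ for every $\varsigma$. Replacing $2C$ by its upper bound therefore shows that the limiting non-coverage is at most

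$$\Lambda\big(\min(1+\kappa,\,2-\tau_0^2)\big)+\tfrac12\Lambda(\tau_0^2).\tag{9}$$

This increases in $\tau_0^2$ up to $1-\kappa$. Beyond that point it decreases. Indeed, $\Lambda'(u)$ is proportional to $h(t^2/u)$ with $h(y)=y^{3/2}e^{-y/2}$. The function $h$ is unimodal with maximum $h(3)<2h(1)$, so $h(y')\le2h(y)$ for $y'\ge y\ge1$. As $t^2/(2-\tau_0^2)\ge1$, we obtain $\Lambda'(\tau_0^2)\le2\Lambda'(2-\tau_0^2)$. Evaluating (9) at $\tau_0^2=1-\kappa$ gives (2).

*Estimated variance.* Let $\Delta=\sum_{I_1}W_i^2(\mu_i-\hat\mu_i)^2$. Then $\sum_{I_1}W_i^2(Y_i-\hat\mu_i)^2$ is the sum of $\Delta$, of $\sum_iw_i^2A_i^2=\|w\|^2+o_P(1)$, and of a cross term. Given $B$, the cross term has mean zero and variance at most $4\Delta\max_iw_i^2$. It is thus $o_P(1)\sqrt\Delta\ge-\Delta-o_P(1)$. The same applies to $I_2$, so $\hat V\ge V-o_P(1)$. ∎

### A.3 Proofs for Theorem 3

We place tiny boxes of different shapes near $x$. Some trees aim at an observation in one of these boxes. Their leaves vary in shape, so that only this observation keeps a substantial weight after averaging. All other trees spread their weight so widely that they are negligible.

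In this subsection probabilities include the design. We may assume $\omega\le1$ and $\eta<1$.

*Markers.* Let $K$ be large and let $h$ be a much larger even integer, both independent of $n$. Let $k$ be the largest multiple of $p$ with $n2^{-k}\ge K$. For $m=1,\dots,Gd$, define

$$t^m=\frac kp\mathbf 1+4hm(e_1-e_2),\qquad q_r^m=2^{-t_r^m-2h},\qquad Q_m=\prod_{r=1}^p\big(x_r+q_r^m/2,\ x_r+q_r^m\big].$$

The *markers* $Q_m$ are disjoint and have a common volume $\lambda/n$. Here $\lambda\le K2^{-2hp}\le1$, and $\lambda$ stays away from zero as $n\to\infty$. Divide the markers into $G$ consecutive groups of $d$. A group is:

- *occupied* if each of its markers contains a treated observation from each half;
- *full* if it is occupied and its markers contain only $2d$ observations;
- *visible* to a subsample $S$ if each of its markers contains exactly one observation from $S$ and exactly one estimation observation, all treated.

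Let $q$ be the probability that a given group is full, and set $G=\lceil G_0/q\rceil$ with $e^{-G_0}=\eta/4$. Then $G$ is bounded in $n$. The marker counts are asymptotically independent Poisson variables. Hence

$$P(\text{no full group})\le\eta/4+o(1),\qquad P(\text{some occupied group is not full})\le(G_0+1)(e^{2d\lambda}-1)+o(1).\tag{10}$$

*Tree types.* Each tree draws one coordinate for each depth. A tree of type 0 draws them uniformly and independently.

A tree of type $m\ge1$ first draws $U$ uniformly from $\{1,\dots,h/2\}$ and sets the target $t^*=t^m+U(e_1-e_2)$. In each of its first $k$ draws, it picks a uniform coordinate with probability $\pi$. Otherwise it picks the first coordinate that maximizes the *deficit*, which is $t_r^*$ minus the number of earlier draws of $r$. Later draws are uniform.

For the first $k$ levels, every tree cuts at the midpoint of the drawn side if this is admissible. In all other cases it takes the first admissible cut lying halfway between neighbouring subsample values in the node. It changes coordinate only if necessary. Given their type, these trees are regular and use no outcomes.

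Let $\bar W_{m,S}$ be the weight vector of a type $m$ tree, averaged over its seed. If marker $m$ belongs to a visible group, let $i(m)$ be its estimation observation and write

$$\bar W_{m,S}=a_{m,S}\,e_{i(m)}+b_{m,S},\qquad b_{m,S}\perp e_{i(m)}.$$

Set $a_0=2^{-p-2}/K$ and $\delta=\eta/(8d)$. Call $(m,S)$ *good* if $a_{m,S}\ge a_0$ and $\|b_{m,S}\|\le\delta a_0$.

**LEMMA 4.** *(a) $E\|\bar W_{0,S}\|^2\to0$.*

*(b) Given $\zeta>0$, the following holds if $K$, then $h$, and then $n$ are large enough. For every $m$, conditionally on its group being full and visible, $(m,S)$ is good with probability at least $1-\zeta$.*

**Proof.** Let $R_j$ be the box containing $x$ that results from $j$ midpoint cuts along the drawn coordinates. Let $t(j)$ count these draws by coordinate. The sides of $R_j$ have lengths $2^{-t_r(j)}$, and $x$ divides each in the ratio 1:2 or 2:1. Given the type, these boxes are independent of the data.

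*Step 1: the tree follows these boxes.* Under the conditioning in (b), each half has $d$ planted observations. The others are i.i.d. uniform outside the group's markers, with fair treatments. Planting changes any expected count by $O(d)$.

Each of the four subsample counts in $R_j$, by side and treatment, has mean $s2^{-j}/4+O(d)$ and variance $O(s2^{-j})$. Since $\alpha<1/2$, Chebyshev's inequality shows that the midpoint cut is inadmissible with probability $O(2^j/n)$. The same order bounds the probability that $R_j$ lacks estimation observations of some treatment. Summing over $j$ gives, for $0\le u\le k$,

$$P(R_{k-u}\text{ is a node of the tree and contains the final node})\ge1-O(2^{-u}/K).\tag{11}$$

The constant does not depend on $h$. The bound also holds without conditioning.

*Step 2: the draws reach their target.* For type $m$, let $z_j$ be the vector of deficits after $j$ draws, centred to have sum zero. It follows an irreducible Markov chain on a lattice, with period $p$ and transition probabilities that do not depend on $h$, $m$ or $n$. Moreover,

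$$E\big[\|z_{j+1}\|^2-\|z_j\|^2\mid z_j\big]=1-1/p-2(1-\pi)\max_rz_{j,r}.$$

This is at most $-1$ outside a finite set, so the chain is positive recurrent by Foster's criterion. Let $\varpi$ be its stationary law. The starting point is bounded in $n$, and $z_k=t^*-t(k)$. Therefore

$$\limsup_nP(\|t(k)-t^*\|>y)\le p\,\varpi(\|z\|>y).\tag{12}$$

In particular, $\|t(k)-t^m\|_\infty\le h$ with probability tending to one as $n\to\infty$ and then $h\to\infty$. On this event $R_k$ contains $Q^*=\prod_r[x_r,x_r+q_r^m]$.

On the same event, $R_{k-u}$ meets no other marker if $u<h$. Its sides are at most $2^{-t_r^m+h+u}$, whereas points of any other marker are farther than $2^{-t_r^m+2h-1}$ from $x$ in coordinate $r=1$ or $r=2$.

*Step 3: the planted observation keeps its weight.* Suppose that the event of Step 2 and the event in (11) with $u=0$ hold. Suppose also that $R_k$ contains at most $2^{p+1}K$ estimation observations. Finally, suppose that every unplanted subsample observation in $R_k$ satisfies $|X_r-x_r|>3q_r^m$ for all $r$. The last two requirements fail with probability $O(1/K)+O(K2^{-h})$.

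Any later node containing $Q^*$ contains the planted training observation. A cut halfway between neighbouring subsample values in that node therefore misses $Q^*$. By induction, the final node contains $Q^*$, and $i(m)$ receives weight at least $2a_0$. By Markov's inequality, $P(a_{m,S}<a_0)\le\zeta/2$ once $K$, $h$ and $n$ are large.

*Step 4: the other weights average out.* Grow two independent type $m$ trees on the same subsample. The absolute weights of a tree sum to one within each treatment. Hence $E\|b_{m,S}\|^2$ is at most twice the probability that the two final nodes share an estimation observation other than $i(m)$.

Fix $u$. By (11), we may replace the final nodes by the two boxes at depth $k-u$, at a cost of $O(2^{-u}/K)$. These boxes intersect in volume

$$2^{-k+u-\|t(k-u)-t'(k-u)\|_1/2}.$$

By (12) and the independence of the two offsets $U$, the distance in the exponent diverges in probability as $n\to\infty$ and then $h\to\infty$. Since $n2^{-k}<2^pK$, the probability of sharing an unplanted observation tends to zero. Step 2 excludes the other planted observations. Letting $u\to\infty$ gives

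$$\lim_{h\to\infty}\limsup_n\max_mE\|b_{m,S}\|^2=0$$

for fixed $K$. Markov's inequality completes (b).

For type 0 the two count vectors are independent multinomials, so their distance diverges as $n\to\infty$. The same argument gives (a). ∎

**Proof of Theorem 3.** Put $\gamma=\eta\rho^d/(32d)$. For each visible group $g$, let $y^g$ be the vector of its $d$ subsample outcomes. If the $\ell$-th marker $m$ of this group is good, the rule chooses type $m$ with probability

$$\gamma^g\,\omega_\ell(y^g)\,a_0/a_{m,S}.$$

These probabilities sum to at most $2d\gamma\le1$. With the remaining probability it chooses type 0. This rule is regular.

Call a full group *defective* if, for one of its markers and one of the two choices of training half, more than a share $\delta$ of the subsamples that see the group are not good. By Lemma 4(b) and Markov's inequality, a defective group exists with probability at most $2(G_0+1)d\zeta/\delta$.

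Choose $\zeta$ small and then $K$ and $h$ large. By (10), with probability at least $1-\eta/2$ for large $n$, a full group exists, every occupied group is full, and none is defective.

Fix such a design. Let $g^*$ be the first full group, with observations $i_\ell\in I_1$ and $j_\ell\in I_2$. No earlier group is ever visible. Group $g^*$ is visible with probability $\varrho=\binom{n-d}{s-d}/\binom ns\to\rho^d$. Set $c_0=\gamma^{g^*}a_0\varrho$. This number is the same for both forests and is bounded away from zero.

After division by $c_0$, the weight vector on $I_1$ has three parts.

- Group $g^*$ contributes $\sum_\ell\omega_\ell(Y_{j_1},\dots,Y_{j_d})e_{i_\ell}$, up to an error of norm at most $2d\delta=\eta/4$.
- Later groups contribute a vector of norm at most $4d\gamma/\varrho\le\eta/4$.
- Type 0 contributes a vector of norm at most $\|E_S\bar W_{0,S}\|/c_0$, because each coordinate has a fixed sign. This is $o_P(1)$ by Lemma 4(a).

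None of these bounds depends on the outcomes, and they hold equally with the halves exchanged. ∎

### A.4 Proof for Theorem 4

We first study the weights $w=\omega(B)$ and $v=\omega(A)$, where $A,B\in\mathbb R^d$ have i.i.d. entries with law $F$.

(a) Fix a unit vector $m$ of finite length and a level $b>0$. Pad $m$ with zeros to length $d$, read indices modulo $d$, and put

$$\omega_i(y)=\min\Big\{b,\Big(\sum_jm_{i+j}y_j\Big)_+\Big\}.$$

The number $\kappa'=E\omega_i(B)^2$ does not depend on $i$ or $d$. It can be made arbitrarily close to $\kappa(F)$.

Because the entries are i.i.d., $E[\omega_i(B)B_j]=g_{i+j}$ for some vector $g$, and $\langle g,m\rangle\ge\kappa'$. Thus (3) equals $d\|g\|^2\ge d\kappa'^2$, while $EV=d\kappa'$. Together with Theorem 1,

$$\frac{1+\kappa'}2\le\mathcal R\le\frac{1+\kappa(F)}2.$$

Now let $d\to\infty$. The entries of $\omega(B)$ are bounded and have a fixed range of dependence. After division by $\sqrt{2d\kappa'}$, their maximum is $O(d^{-1/2})$. The variance of the squared norm and the operator norm of the covariance matrix are $O(1/d)$. This gives weak stability.

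The terms $\omega_i(B)A_i+\omega_{-i}(A)B_{-i}$ sum to $2T$. They are stationary, square integrable and finitely dependent on the cycle. The central limit theorem for such sequences shows that $T/\sqrt V$ is asymptotically $N(0,\mathcal R)$.

(b) Take $d=\lceil1/\bar\Phi(c)\rceil\le1.16/\bar\Phi(c)$. Let $\omega(y)$ be the coordinate vector at the largest entry of $y$, so that $V=1$. The largest entries of $A$ and $B$ have the same index with probability $1/d$, independently of their values. In that case $T$ is their average. Each exceeds $c$ with probability at least $1-e^{-1}$. Hence

$$P(T>c)\ge(1-e^{-1})^2/d>0.34\,\bar\Phi(c).$$

*Transfer to forests.* Both $\mathcal R$ and $T/\sqrt V$ are invariant under the common factor $c_0$. By (H), changing the weight vectors by at most $\eta$ in norm changes $T$ by at most $\eta$ in $L^2$, and $\sqrt V$ by at most $\eta$. Theorem 3 therefore reproduces each example to any accuracy, on designs of probability arbitrarily close to one, for all large $n$.

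At stage $r$, choose $m$ and $b$, then $d$, and then $\eta$ so that all errors above are at most $1/r$. In case (b) only $\eta$ varies. Letting $r$ grow slowly enough with $n$ proves both statements. ∎

### A.5 Proof for Proposition 1

Put $\rho=s/n$. Let $V_1^{tree}$ and $V_2^{tree}$ be the values of $E\|w\|^2$ and $E\|v\|^2$ for a single tree, averaged over its subsample and seed. Let $G^S$ be the matrix $G$ of A.1 for a tree grown on subsample $S$.

Since $G^S_{ij}=0$ for $j\notin S$, Cauchy–Schwarz gives $G_{ij}^2\le\rho\,E_S(G_{ij}^S)^2$. Bessel's inequality then gives $\|G\|^2\le\rho V_1^{tree}$. By (3) and symmetry, it suffices to show that $\rho V_1^{tree}/E\|w\|^2\to0$ in probability.

We use the Vapnik–Chervonenkis relative deviation bound for boxes. For every $\delta>0$ there is $C$ such that the following holds with probability $1-O(1/n)$ in a sample of size $N\le n$: every box of volume at least $C\log n/N$ contains, for each treatment, between $1-\delta$ and $1+\delta$ times the expected number of observations.

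Since $\alpha'>\alpha$, on this event every box of volume at least $C\log n/s$ has an admissible midpoint cut. All leaves are therefore smaller.

The set $H(t)=\{u\in[0,1]^p:\prod_r|u_r-x_r|\le t\}$ has volume $O(t\log^{p-1}n)$ for $t\ge n^{-2}$. It contains every box of volume at most $t$ that contains $x$. With probability $1-O(\log^{-p-1}n)$, the subsample misses $H(1/(s\log^{2p}n))$. Every leaf contains subsample observations, so the leaf at $x$ then has volume at least $1/(s\log^{2p}n)$.

By the deviation bound for $N=n$, this leaf contains at least a constant multiple of $1/(\rho\log^{2p}n)$ estimation observations of each treatment. On the exceptional events, the squared norm of a tree's weights is bounded. Hence

$$V_1^{tree}=O_P\big(\rho\log^{2p}n+\log^{-p-1}n\big).$$

With probability tending to one, at least half of the subsamples lead to a final node inside $H(C\log n/s)$, whatever the outcomes are. The absolute forest weights on this set then sum to at least one. The set contains $O_P(\rho^{-1}\log^pn)$ estimation observations. Cauchy–Schwarz gives $1/E\|w\|^2=O_P(\rho^{-1}\log^pn)$. Therefore

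$$\frac{\rho V_1^{tree}}{E\|w\|^2}=O_P\Big(\rho\log^{3p}n+\frac1{\log n}\Big)=o_P(1).\qquad∎$$
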